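\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gam}{\boldsymbol{\gamma}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\SCM}{\mathbf{S}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\hop}{\mathsf{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\re}{Re}

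\begin{document}

\title{Sharp Stationarity Rates of SCA Algorithms\\ for Sparse Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse Bayesian learning (SBL) estimates $N$ signal powers from $M$-dimensional measurements by minimizing a nonconvex Type-II negative log-likelihood. Ollila, Esfandiari, Palomar and Wang recently proved an $\mathcal O(T^{-1/2})$ best-iterate stationarity rate for three parallel successive convex approximation (SCA) solvers: CL-SCA, CL-FP and CL-Hyb. We prove the rate $\mathcal O(T^{-1})$ for the same algorithms. The bound holds for every $T$, every dictionary and every sample covariance matrix. With the step size $1/(2N)$, which we show is always admissible, its constant is explicit and depends only on $M$, $N$ and the initial objective gap. The iterates also converge to a single KKT point. We then construct instances on which the algorithms need $\Omega(2^{N/5}/\varepsilon)$ iterations to reach a residual $\varepsilon$. Hence the exponent one is optimal and the constant must grow exponentially with the dimension. The same instances show that $1/2$ is the best exponent compatible with a polynomial constant.
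\end{abstract}

\begin{IEEEkeywords}
Covariance learning, iteration complexity, lower bounds, near-critical values, sparse Bayesian learning, successive convex approximation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} multiple measurement vector model describes $Q$ observations as $\mathbf y_t=\A\mathbf x_t+\mathbf w_t\in\mathbb C^M$. Here $\A=(\av_1\,\cdots\,\av_N)$ is a known dictionary with nonzero atoms, the signals $\mathbf x_t$ have a common sparse support, and $\mathbf w_t$ is white noise of known variance $\sigma^2>0$. Sparse Bayesian learning (SBL) \cite{tipping,wipf} gives the signal entries independent Gaussian priors with variances $\gam\in\R^N_{\ge0}$. The observations then have covariance matrix
\[
\Sig=\Sig(\gam)=\A\diag(\gam)\A^\hop+\sigma^2\I .
\]
With $\SCM=Q^{-1}\sum_t\mathbf y_t\mathbf y_t^\hop$, maximum likelihood estimation of $\gam$ is the \emph{covariance learning} (CL) problem
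\begin{equation}\label{eq:problem}
\underset{\gam\ge\mathbf 0}{\text{minimize}}\quad \ell(\gam)=\tr(\Sig^{-1}\SCM)+\log|\Sig| .
\end{equation}
The same problem is solved for activity detection in massive random access \cite{fengler}. It is nonconvex, and we ask how many iterations its parallel solvers need to find an approximate KKT point.

The partial derivatives of $\ell$ are $\nabla_n\ell=d_n-e_n$, where
\[
d_n=\av_n^\hop\bv_n,\qquad e_n=\bv_n^\hop\SCM\bv_n,\qquad \bv_n=\Sig^{-1}\av_n .
\]
Put $r_n=e_n/d_n$ and $\tau_n=\gamma_nd_n$. Ollila, Esfandiari, Palomar and Wang \cite{ollila} study two update directions $\p$ and $\q$, with coordinates
\begin{equation}\label{eq:directions}
p_n=\frac{\max\{\sqrt{r_n}-1,\,-\tau_n\}}{d_n},\qquad
q_n=\frac{\max\{r_n-1,\,-\tau_n\}}{d_n},
\end{equation}
and the damped iteration
\begin{equation}\label{eq:iteration}
\gam^{k+1}=\gam^k+\eta^k\vv^k,\qquad \vv^k\in\{\p^k,\q^k\},\quad 0<\eta^k\le1 .
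\end{equation}
CL-SCA always uses $\p^k$, CL-FP always uses $\q^k$, and CL-Hyb switches from the first to the second. Our results allow any switching pattern.

\subsection{Relevant Prior Work}

Both directions come from the successive convex approximation (SCA) framework \cite{scutari}, and CL-FP first appeared in \cite{tan}. The main result of \cite{ollila} is as follows. Let
\[
\cK_0=\{\gam\ge\mathbf 0:\ell(\gam)\le\ell(\gam^0)\},\qquad \underline d=\min_{\gam\in\cK_0}\min_n d_n(\gam).
\]
The set $\cK_0$ is compact, $\underline d>0$, and $\nabla\ell$ has a Lipschitz constant $L_\nabla$ on $\R^N_{\ge0}$. If $\eta^k\le\bar\eta=\min\{1,\underline d^{\,2}/L_\nabla\}$, then \cite[Ths.~2 and~3]{ollila} give
\begin{equation}\label{eq:old_decrease}
\ell(\gam^{k+1})\le\ell(\gam^k)-\tfrac12\underline d^{\,2}\eta^k\|\vv^k\|^2
\end{equation}
and
\begin{equation}\label{eq:old_rate}
\min_{k<T}\|\vv^k\|\le\frac1{\underline d}\left(\frac{2(\ell(\gam^0)-\inf\ell)}{\sum_{k<T}\eta^k}\right)^{1/2}.
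\end{equation}
If moreover $\inf_k\eta^k>0$, all accumulation points are KKT points. Other solvers of \eqref{eq:problem} and of related variance component models have been analyzed by majorization-minimization \cite{zhou,balaji}. For sequential randomized coordinate descent, \cite{dong} states an $\mathcal O(T^{-1})$ bound on the expected objective gap, with unspecified constants.

The exponent in \eqref{eq:old_rate} cannot be improved by using smoothness alone \cite{cartis}, even in a fixed dimension \cite{ou}. For analytic and definable objectives, the {\L}ojasiewicz inequality and its extensions give convergence of descent sequences \cite{absil,attouch}, and Josz \cite{josz} obtained an $o(T^{-1})$ best-iterate rate for unconstrained gradient descent. These statements concern one fixed objective, so they give no iteration count that is valid for all $\A$ and $\SCM$. Explicit bounds exist for the near-critical values of polynomials, due to Yomdin \cite{yomdin}, and for the length of their continuous gradient trajectories in a ball, due to D'Acunto and Kurdyka \cite{dacunto}. Our upper bound adapts these two ideas to a discrete, constrained, variable-metric iteration and to a non-polynomial objective.

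Our lower bound borrows the frequency-doubling mechanism of Nesterov's Chebyshev--Rosenbrock function, analyzed by Jarre \cite{jarre}. The new task is to realize this mechanism inside the likelihood \eqref{eq:problem}, where only $\A$ and $\SCM$ can be chosen.

\subsection{Contributions}

1) We prove a descent inequality that involves neither $\underline d$ nor $L_\nabla$ (Lemma~\ref{lem:descent}). It allows the step size $1/N$ for CL-SCA and $1/(2N)$ for CL-FP on all data.

2) We replace the factor $(\sum_{k<T}\eta^k)^{-1/2}$ in \eqref{eq:old_rate} by $(\sum_{k<T}\eta^k)^{-1}$, with an explicit constant (Theorem~\ref{th:rate}). No identifiability, nondegeneracy or statistical assumption is needed. The theorem counts all iterations with residual above $\varepsilon$, including those after the first success.

3) We show that the whole sequence converges to a KKT point, also for nonsummable diminishing step sizes (Theorem~\ref{th:conv}).

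4) We prove a lower bound that matches the new rate (Theorem~\ref{th:lower}). It also shows that no exponent above $1/2$ can hold with a constant polynomial in the dimension.

\subsection{Organization and Notation}

Section~\ref{sec:first} introduces the stationarity measure. Section~\ref{sec:rate} contains the descent inequality, the rate and the step-size rules. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $|\mathbf X|$ for the determinant, and $\Leb$ for Lebesgue measure on $\R$. A superscript $k$ refers to iteration $k$. Throughout,
\[
\Delta=\ell(\gam^0)-M\log\sigma^2,\qquad m=\min\{N,M^2\}.
\]
Since $\ell\ge M\log\sigma^2$, the objective can decrease by at most $\Delta$. For the default start $\gam^0=\mathbf 0$ we have $\Delta=\tr(\SCM)/\sigma^2$.

\section{First order measure of stationarity}\label{sec:first}

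The weights $\tau_n$ satisfy
\begin{equation}\label{eq:tau}
0\le\tau_n<1,\qquad \sum_n\tau_n=\tr(\I-\sigma^2\Sig^{-1})\le M,
\end{equation}
where $\tau_n<1$ follows from $\Sig\succ\gamma_n\av_n\av_n^\hop$. Suppose that $\gamma_n$ alone is changed, by $t/d_n$ with $t\ge-\tau_n$. By the Sherman--Morrison formula, $\ell$ changes by
\begin{equation}\label{eq:one_coordinate}
\log(1+t)-\frac{r_nt}{1+t}\le-h_n(t),\qquad h_n(t)=\frac{r_nt}{1+t}-t .
\end{equation}
The function $h_n$ is concave on $(-1,\infty)$ and $h_n(0)=0$. Its maximizer over $t\ge-\tau_n$ is $s_n=d_np_n$. We measure stationarity by
\[
\chi(\gam)=\Big(\sum_{n=1}^N h_n(s_n)\Big)^{1/2},\qquad \chi_k=\chi(\gam^k).
\]
Thus $\chi^2$ is the total decrease of the $N$ surrogates minimized by CL-SCA. The quantities $r_n$, $\tau_n$, $\chi$ and $\Delta$ do not change when an atom is rescaled and its power is rescaled to compensate. They also do not change when $(\A,\SCM,\sigma^2)$ is replaced by $(\A/\sigma,\SCM/\sigma^2,1)$.

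\begin{lemma}\label{lem:measure}
For every $\gam\ge\mathbf 0$ and every $n$,
\begin{gather}
\max\{s_n^2,\ \tau_n(1-\sqrt{r_n})^2\}\le h_n(s_n)\le\min\{(\sqrt{r_n}-1)^2,\ (r_n-1)s_n\},\label{eq:h_bounds}\\
\sqrt{r_n}\le1+\chi,\qquad |p_n|\le|q_n|\le(2+\chi)|p_n|,\qquad
\chi^2\le-\nabla\ell^\top\p\le-\nabla\ell^\top\q .\label{eq:pq_bounds}
\end{gather}
The function $\chi$ is continuous and vanishes exactly at the KKT points of \eqref{eq:problem}. On $\cK_0$ we have $\|\p\|\le\chi/\underline d$.
\end{lemma}

\begin{proof} See Appendix~\ref{app:measure}. \end{proof}

A bound on $\chi$ therefore bounds both residuals used in \cite{ollila}.

\section{Stationarity rate of CL-SCA, CL-FP and CL-Hyb}\label{sec:rate}

\subsection{A scale-free descent inequality}

The vectors $\uv_n=\Sig^{-1/2}\av_n/\sqrt{d_n}$ have unit length. Hence
\[
\rho(\gam)=\lambda_{\max}\Big(\sum_{n=1}^N\uv_n\uv_n^\hop\Big)\in[1,N].
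\]

\begin{lemma}\label{lem:descent}
For every $\gam\ge\mathbf 0$,
\begin{align*}
\ell(\gam+\eta\p)&\le\ell(\gam)-\eta\chi(\gam)^2 &&\text{if } 0<\eta\le1/\rho(\gam),\\
\ell(\gam+\eta\q)&\le\ell(\gam)-\eta\chi(\gam)^2 &&\text{if } 0<\eta\le1/(2\rho(\gam)).
\end{align*}
\end{lemma}

\begin{proof} See Appendix~\ref{app:descent}. \end{proof}

For $0<\alpha\le1$, we call a sequence generated by \eqref{eq:iteration} an \emph{$\alpha$-descent run} if
\begin{equation}\label{eq:run}
\ell(\gam^{k+1})\le\ell(\gam^k)-\alpha\eta^k\chi_k^2\qquad\text{for all }k.
\end{equation}
By Lemma~\ref{lem:descent}, any step sizes $\eta^k\le1/(2N)$ give $\alpha=1$.

The runs analyzed in \cite{ollila} are also of this kind. Indeed, \eqref{eq:pq_bounds}, the Lipschitz continuity of $\nabla\ell$ and \eqref{eq:old_decrease} imply
\begin{equation}\label{eq:old_to_new}
\eta^k\chi_k^2\le\ell(\gam^k)-\ell(\gam^{k+1})+\frac{L_\nabla}{2}(\eta^k)^2\|\vv^k\|^2
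\le\Big(1+\frac{\eta^kL_\nabla}{\underline d^{\,2}}\Big)\big(\ell(\gam^k)-\ell(\gam^{k+1})\big).
\end{equation}
So the hypothesis $\eta^k\le\bar\eta$ gives $\alpha=1/2$.

\subsection{The $\mathcal O(T^{-1})$ rate}

Summing \eqref{eq:run} gives only $\mathcal O(\varepsilon^{-2})$ iterations, because it allows a run to cross the whole range of objective values with residual close to $\varepsilon$. We show that such residuals occur only on a set of objective values of measure $\mathcal O(\varepsilon)$. Define
\[
\Phi(\gam)=\sum_{n=1}^N\tau_n(1-r_n)^2,\qquad
\cV_t=\{\ell(\gam):\gam\in\cK_0,\ \Phi(\gam)\le t^2\}.
\]
The sets $\cV_t$ of near-critical values are compact and increase with $t\ge0$.

\begin{lemma}\label{lem:sard}
For every $t>0$,
\[
\Leb(\cV_t)\le m\,(5\mathrm eMN/m)^m\,(\Delta+2)\,t .
\]
\end{lemma}

\begin{proof} See Appendix~\ref{app:sard}. \end{proof}

The bound is linear in $\Delta$, although the diameter of $\cK_0$ can be exponential in $\Delta$. The next lemma attaches an interval of near-critical values to each iterate with a small residual.

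\begin{lemma}\label{lem:interval}
If $\gam\in\cK_0$ and $\chi=\chi(\gam)\le1/4$, then
\[
[\ell(\gam)-\chi^2/N,\ \ell(\gam)]\subseteq\cV_{23\sqrt M\chi}.
\]
\end{lemma}

\begin{proof} See Appendix~\ref{app:interval}. \end{proof}

Together these lemmas give the main result.

\begin{theorem}\label{th:rate}
Let $B=200\,mN\sqrt M\,(5\mathrm eMN/m)^m$. For all $\A$, $\SCM\succeq\mathbf 0$, $\sigma^2>0$ and $\gam^0\ge\mathbf 0$, every $\alpha$-descent run satisfies
\begin{equation}\label{eq:count}
\alpha\sum_{k:\ \chi_k>\varepsilon}\eta^k\le\min\Big\{\frac{\Delta}{\varepsilon^2},\ \frac{B(\Delta+2)}{\varepsilon}\Big\}
\qquad\text{for all }\varepsilon>0 .
\end{equation}
Consequently, for every $T\ge1$,
\begin{equation}\label{eq:rate}
\underline d\,\min_{k<T}\|\p^k\|\le\min_{k<T}\chi_k\le
\min\left\{\Big(\frac{\Delta}{\alpha\sum_{k<T}\eta^k}\Big)^{1/2},\ \frac{B(\Delta+2)}{\alpha\sum_{k<T}\eta^k}\right\}.
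\end{equation}
In the first term of each minimum, $\Delta$ may be replaced by $\ell(\gam^0)-\inf\ell$.
\end{theorem}

\begin{proof} See Appendix~\ref{app:rate}. \end{proof}

Under the hypothesis $\eta^k\le\bar\eta$ of \cite{ollila}, the first term in \eqref{eq:rate} recovers \eqref{eq:old_rate} for CL-SCA, and the second term doubles its exponent. By \eqref{eq:pq_bounds}, the same rates hold for $\|\q^k\|$. With $\gam^0=\mathbf 0$ and $\eta^k=1/(2N)$, all three algorithms satisfy
\[
\min_{k<T}\chi_k\le\min\left\{\sqrt{\frac{2N\tr(\SCM)}{\sigma^2T}},\ \frac{2NB\,(2+\tr(\SCM)/\sigma^2)}{T}\right\},
\]
whatever the dictionary. The constant $B$ is polynomial in $N$ for fixed $M$, and it never exceeds $200N^2\sqrt M(5\mathrm eM)^N$.

\subsection{Convergence of the iterates}

The next result uses the classical {\L}ojasiewicz argument \cite{absil,attouch,josz}. Damped iterates may approach the boundary of the orthant without reaching it, so we apply the argument in the variables $\sqrt{\gamma_n}$.

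\begin{theorem}\label{th:conv}
Every $\alpha$-descent run satisfies $\sum_k\eta^k\chi_k<\infty$ and $\sum_k\|\gam^{k+1}-\gam^k\|<\infty$. If $\sum_k\eta^k=\infty$, its limit is a KKT point. If $\inf_k\eta^k>0$, then $\min_{k<T}\chi_k=o(T^{-1})$.
\end{theorem}

\begin{proof} See Appendix~\ref{app:conv}. \end{proof}

\subsection{Step-size selection}

\emph{Fixed steps.} The steps of Lemma~\ref{lem:descent} can be exponentially larger than $\bar\eta$. For example, let $M=N=1$, $\A=1$, $\sigma^2=1$, $\SCM=s>1$ and $\gam^0=0$. The point with $\Sig=\mathrm e^{s-1}$ lies in $\cK_0$, and $L_\nabla\ge\ell''(0)\ge1$, so $\bar\eta\le\mathrm e^{2-2s}$. Lemma~\ref{lem:descent} allows CL-SCA the full step.

The order $1/N$ cannot be improved without looking at the data. Take $N$ copies of the atom in this example, with equal powers. Near the minimum, CL-SCA acts as $\Sig\mapsto\Sig+N\eta(\sqrt{s\Sig}-\Sig)$. The derivative of this map at $\Sig=s$ is $1-N\eta/2$, so the minimum is repelling when $\eta>4/N$.

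\emph{Adaptive steps.} For $N\ge M$, computing $\rho(\gam^k)$ costs $\mathcal O(NM^2)$, the same order as one iteration. The largest steps of Lemma~\ref{lem:descent} are thus available without a line search. Alternatively, one can halve $\eta^k$, starting from one, until \eqref{eq:run} holds. This returns $\eta^k\ge1/(4N)$. The backtracking rule of \cite{ollila} enforces \eqref{eq:old_decrease} with $\eta^k\ge\bar\eta/2$. By \eqref{eq:old_to_new}, it also has the $\mathcal O(T^{-1})$ rate, with $\alpha=(1+L_\nabla/\underline d^{\,2})^{-1}$.

\emph{Diminishing steps.} If $\eta^k\to0$, then \eqref{eq:run} holds with $\alpha=1$ after finitely many iterations. Hence every such schedule with $\sum_k\eta^k=\infty$ gives convergence to a KKT point.

\section{Optimality of the rate}\label{sec:lower}

The $o(T^{-1})$ statement in Theorem~\ref{th:conv} concerns one fixed instance. It does not hold uniformly over instances of a given size.

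\begin{theorem}\label{th:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $J\ge2$ be an integer and let $0<\varepsilon\le2^{-J}J^{-C_0}$. There is an instance of \eqref{eq:problem} with
\[
M=3J,\quad N=5J,\quad \sigma^2=1,\quad \SCM\succ\mathbf 0,\quad \gam^0=\mathbf 1,\quad \Delta\le C_0J,
\]
such that, for every $\alpha$-descent run and every $T$ with $\min\{\chi_T,\|\p^T\|\}\le\varepsilon$,
\begin{equation}\label{eq:lower}
T\ge\sum_{k<T}\eta^k\ge c_0\,\alpha\,\frac{2^{J}}{\varepsilon}.
\end{equation}
\end{theorem}

\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

The theorem covers every choice of step sizes and switching times that satisfies \eqref{eq:run}. It applies to the residual $\|\q^T\|$ as well, since $\|\q^T\|\ge\|\p^T\|$. For fixed $\alpha$ it has three consequences.

First, for each of these dimensions, the worst-case accumulated step size needed to reach $\chi\le\varepsilon$, over instances with $\Delta\le C_0J$, is $\Theta(1/\varepsilon)$. With the step $1/(2N)$, the same holds for the number of iterations.

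Second, the best constant in place of $B$ is at least $2^{\Omega(N)}$ for these dimensions, while Theorem~\ref{th:rate} gives $2^{\mathcal O(N\log N)}$.

Third, take $\varepsilon=2^{-J}J^{-C_0}$. Then $M$, $N$ and $\Delta$ are $\mathcal O(\log(1/\varepsilon))$, and \eqref{eq:lower} gives
\[
T\ge c_0\alpha\,\varepsilon^{-2}\big/\big(\log_2(1/\varepsilon)\big)^{C_0}.
\]
No bound of the form $\mathrm{poly}(M,N,\Delta)\,\varepsilon^{-b}$ with $b<2$ is therefore possible, and both terms in \eqref{eq:count} are needed.

The instance is a chain of $J$ Toeplitz blocks of size three. The objective of each block has a circle of minimizers. A weak coupling forces the phase of each block to follow twice the phase of its predecessor. This creates a valley of length of order $2^J$, which is exactly flat by symmetry. A small perturbation of $\SCM$ then tilts the valley, and the run has to follow it.

\section{Conclusions}\label{sec:concl}

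CL-SCA, CL-FP and CL-Hyb have the stationarity rate $\mathcal O(T^{-1})$, with data-independent step sizes and a constant that does not depend on the conditioning of the dictionary. The exponent is optimal. The constant is large, so the new term in \eqref{eq:rate} is the smaller one only at high accuracy, and Theorem~\ref{th:lower} shows that this is unavoidable in the worst case. Two questions remain open: the logarithmic gap between the upper and lower bounds on $\log B$, and whether the lower bound also holds from the start $\gam^0=\mathbf 0$.

\appendix

\subsection{Proof of Lemma~\ref{lem:measure}}\label{app:measure}

The supremum of $h_n$ on $(-1,\infty)$ is $(\sqrt{r_n}-1)^2$, and concavity gives $h_n(t)\le h_n'(0)t=(r_n-1)t$. This proves the upper bounds in \eqref{eq:h_bounds}. If $s_n=\sqrt{r_n}-1$, then $h_n(s_n)=s_n^2$, and the lower bounds follow from $\tau_n<1$. Otherwise $s_n=-\tau_n$ and $\sqrt{r_n}<1-\tau_n$, so
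\[
h_n(s_n)=\tau_n\Big(1-\frac{r_n}{1-\tau_n}\Big)\ge\tau_n(1-\sqrt{r_n})\ge\max\{\tau_n^2,\ \tau_n(1-\sqrt{r_n})^2\}.
\]

Next, $\sqrt{r_n}-1\le s_n\le\chi$. Since $r_n-1=(1+\sqrt{r_n})(\sqrt{r_n}-1)$, formula \eqref{eq:directions} gives $|p_n|\le|q_n|\le(1+\sqrt{r_n})|p_n|$. When $p_n$ and $q_n$ are nonzero, both have the sign of $-\nabla_n\ell=d_n(r_n-1)$. Together with \eqref{eq:h_bounds}, this proves \eqref{eq:pq_bounds}.

By \eqref{eq:h_bounds}, $\sum_nd_n^2p_n^2\le\chi^2$, and $\chi=0$ if and only if all $s_n$ vanish. The latter means that $r_n\le1$ for all $n$, with equality where $\gamma_n>0$. These are the KKT conditions. Continuity holds because $s_n>-1$.

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

We use Choi's inequality for the matrix inverse \cite{choi}. Variants of it underlie the majorizers in \cite{sun,zhou}. Let $0<w\le1/\rho(\gam)$ and $t_n\ge-\tau_n$, and put $\gamma_n'=\gamma_n+wt_n/d_n\ge0$. Define $\mathbf P_n=w\uv_n\uv_n^\hop$ and $x_n=1+t_n>0$ for $n\ge1$. Let $\mathbf P_0=\I-\sum_{n\ge1}\mathbf P_n\succeq\mathbf 0$ and $x_0=1$. Then
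\[
\mathbf X:=\Sig^{-1/2}\Sig(\gam')\Sig^{-1/2}=\sum_{n\ge0}x_n\mathbf P_n .
\]
The matrix
\[
\sum_{n\ge0}\begin{pmatrix}x_n&1\\1&x_n^{-1}\end{pmatrix}\otimes\mathbf P_n
=\begin{pmatrix}\mathbf X&\I\\ \I&\sum_{n\ge0}x_n^{-1}\mathbf P_n\end{pmatrix}
\]
is positive semidefinite. Taking a Schur complement gives
\[
\mathbf X^{-1}\preceq\I-\sum_{n\ge1}\frac{t_n}{1+t_n}\mathbf P_n .
\]
Take the trace against $\Sig^{-1/2}\SCM\Sig^{-1/2}$, and use $\uv_n^\hop\Sig^{-1/2}\SCM\Sig^{-1/2}\uv_n=r_n$. Adding $\log|\mathbf X|\le\tr(\mathbf X-\I)=w\sum_nt_n$ yields
\begin{equation}\label{eq:majorize}
\ell(\gam')\le\ell(\gam)-w\sum_{n=1}^Nh_n(t_n).
\end{equation}
The choice $w=\eta$, $t_n=s_n$ proves the first claim.

For the second, choose $w=2\eta$ and $t_n=d_nq_n/2$. The decrease in \eqref{eq:majorize} is then $\eta\sum_n\tilde h_n(d_nq_n)$, where $\tilde h_n(t)=2h_n(t/2)$ is concave. Concavity of $h_n$ and $h_n(0)=0$ give $\tilde h_n(s_n)\ge h_n(s_n)$. Also,
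\[
\tilde h_n(r_n-1)=\frac{(r_n-1)^2}{r_n+1}\ge(\sqrt{r_n}-1)^2\ge h_n(s_n).
\]
The number $d_nq_n$ lies between $s_n$ and $r_n-1$. Hence $\tilde h_n(d_nq_n)\ge h_n(s_n)$, as required.

\subsection{Proof of Lemma~\ref{lem:sard}}\label{app:sard}

Following the valley-line method of \cite{dacunto}, we select a point with small gradient on each level set and show that these points lie on algebraic curves. We use Sard's theorem and the following form of B\'ezout's theorem \cite[Sec.~11.5]{bcr}: for a square system of polynomial equations, the number of real solutions with nonsingular Jacobian is at most the product of the degrees.

\emph{Step 1: Normalization.} By the invariances noted in Section~\ref{sec:first}, we may assume $\sigma^2=1$ and $\|\av_n\|=1$. This only translates $\cV_t$, and now $\cK_0=\{\ell\le\Delta\}$. From $\Sig\succeq\I+\gamma_n\av_n\av_n^\hop$ we get $(1+\gamma_n)d_n\le1$ everywhere, and $1+\gamma_n\le|\Sig|\le\mathrm e^\Delta$ on $\cK_0$. In particular,
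\[
\Psi(\gam):=\sum_n\gamma_n(1+\gamma_n)(\nabla_n\ell)^2\le\Phi(\gam).
\]

\emph{Step 2: Reduction to small supports.} Fix $\gam\in\cK_0$. On the polytope $\{\gam'\ge\mathbf 0:\Sig(\gam')=\Sig(\gam)\}$, the functions $\ell$, $d_n$ and $r_n$ are constant. So $\Phi$ is linear there and attains its minimum at a vertex. At a vertex, the matrices $\av_n\av_n^\hop$ indexed by the support are linearly independent over $\R$, so the support has at most $m$ elements. Let $\mathcal X$ be the compact set of points of $\cK_0$ with at most $m$ nonzero coordinates. We have shown that every value in $\cV_t$ is attained at a point of $\mathcal X$ with $\Psi\le t^2$.

\emph{Step 3: Curves that carry the near-critical values.} Fix $t'>t$. For an index set $\cI$ with $1\le|\cI|\le m$, identify $\R_{>0}^{\cI}$ with the face of points having support $\cI$, and define
\[
\Theta_\cI:\R_{>0}^{\cI}\times\R\to\R^{\cI},\qquad
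\Theta_\cI(\gam,\mu)=\mu\nabla_\cI\ell(\gam)-\nabla_\cI\Psi(\gam).
\]
By Sard's theorem, there is $\mathbf c\in\R^N$ such that $\mathbf c_\cI$ is a regular value of $\Theta_\cI$ for every $\cI$, and $2\max_{\mathcal X}|\mathbf c^\top\gam|\le t'^2-t^2$. Each $\Gamma_\cI=\Theta_\cI^{-1}(\mathbf c_\cI)$ is then a smooth one-dimensional manifold, possibly empty. Let $\Gamma_\cI'$ be its subset on which $\ell\le\Delta$ and $\Psi\le t'^2$.

Take $v\in\cV_t$ that differs from $\ell(\mathbf 0)$ and is a regular value of the restriction of $\ell$ to each face. By Sard's theorem, this excludes only a null set. Let $\gam^*$ minimize $\Psi+\mathbf c^\top\gam$ over $\mathcal X\cap\{\ell=v\}$. Its support $\cI$ is nonempty. By Step~2 and the choice of $\mathbf c$, we have $\Psi(\gam^*)\le t'^2$. The point $\gam^*$ also minimizes $\Psi+\mathbf c^\top\gam$ over $\R^\cI_{>0}\cap\{\ell=v\}$, and $\nabla_\cI\ell(\gam^*)\ne\mathbf 0$. The Lagrange multiplier rule therefore gives $\mu$ with $(\gam^*,\mu)\in\Gamma'_\cI$.

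Thus the sets $\ell(\Gamma'_\cI)$ cover $\cV_t$ up to a null set. On $\Gamma_\cI'$ we have $|\nabla_n\ell|\le t'/\sqrt{\gamma_n(1+\gamma_n)}$ for $n\in\cI$, so
\begin{equation}\label{eq:curve_integral}
\Leb(\cV_t)\le\sum_\cI\int_{\Gamma_\cI'}|\mathrm d\ell|
\le t'\sum_\cI\sum_{n\in\cI}\int_{\Gamma'_\cI}\frac{|\mathrm d\gamma_n|}{\sqrt{\gamma_n(1+\gamma_n)}} .
\end{equation}

\emph{Step 4: Counting intersections.} The determinant $D=|\Sig|$ is a polynomial in $\gam$ of degree at most $M$, positive on the orthant. Also, $D\tr(\Sig^{-1}\SCM)$ is a polynomial of degree at most $M-1$. Hence $D^2\nabla_n\ell$, $D^4\Psi$ and $D^5\nabla_n\Psi$ are polynomials of degrees at most $2M-1$, $4M$ and $5M-1$, respectively. So $D^5(\Theta_\cI-\mathbf c_\cI)=\mathbf 0$ is a system of $|\cI|$ polynomial equations of degree at most $5M$ in $(\gam_\cI,\mu)$. Its Jacobian has full rank on $\Gamma_\cI$.

Fix $n\in\cI$. Almost every $x$ is a regular value of the function $\gamma_n$ on $\Gamma_\cI$. For such $x$, append the equation $\gamma_n=x$ to the system. Every point of $\Gamma_\cI\cap\{\gamma_n=x\}$ is then a solution with nonsingular Jacobian, so there are at most $(5M)^{|\cI|}$ such points. By the area formula, each integral on the right of \eqref{eq:curve_integral} is at most
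\[
(5M)^{m}\int_0^{\mathrm e^\Delta-1}\frac{\mathrm dx}{\sqrt{x(1+x)}}
=(5M)^m\cdot2\log\big(\sqrt{\mathrm e^\Delta-1}+\mathrm e^{\Delta/2}\big)\le(5M)^m(\Delta+2).
\]
There are at most $(\mathrm eN/m)^m$ sets $\cI$, each with at most $m$ elements. Letting $t'\downarrow t$ completes the proof.

\subsection{Proof of Lemma~\ref{lem:interval}}\label{app:interval}

Choose $n$ with $h_n(s_n)\ge\chi^2/N$. For $t$ between $0$ and $s_n$, let $\gam'$ be obtained from $\gam$ by adding $t/d_n$ to coordinate $n$. Primes denote quantities at $\gam'$. By \eqref{eq:one_coordinate} and continuity, $\ell(\gam')$ takes every value in the stated interval as $t$ varies. The points where it does so lie in $\cK_0$. It remains to show that $\Phi(\gam')\le23^2M\chi^2$.

Lemma~\ref{lem:measure} gives $|t|\le\chi\le1/4$ and $\sqrt{r_j}\le5/4$ for all $j$. With $\beta=t/(1+t)$, the Sherman--Morrison formula gives
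\[
\bv_j'=\bv_j-\beta\,\frac{\bv_n^\hop\av_j}{d_n}\,\bv_n,\qquad
d_j'=d_j-\beta\,\frac{|\bv_n^\hop\av_j|^2}{d_n}.
\]
By the Cauchy--Schwarz inequality, $|\bv_n^\hop\av_j|^2\le d_nd_j$. So $d_j/d_j'$ lies between $1$ and $1+t$, which implies $d_j'\le\frac43d_j$ and $|\sqrt{d_j/d_j'}-1|\le\chi$. Since $\sqrt{e_j}=\|\SCM^{1/2}\bv_j\|$, we also have
\[
\big|\sqrt{e_j'}-\sqrt{e_j}\big|\le|\beta|\sqrt{r_nd_j}\le\tfrac53\chi\sqrt{d_j}.
\]
Combining these estimates,
\[
\big|\sqrt{r_j'}-\sqrt{r_j}\big|\le\tfrac53\chi\sqrt{d_j/d_j'}+\chi\sqrt{r_j}\le4\chi,
\qquad \sqrt{r_j'}\le\tfrac94 .
\]

We have $\tau_j'\le\frac43\tau_j$ unless $j=n$ and $t>0$. In that case $s_n=\sqrt{r_n}-1$ and $r_n'=r_n/(1+t)\in[1,r_n]$, so $\tau_n'(1-\sqrt{r_n'})^2\le s_n^2\le\chi^2$. Using \eqref{eq:tau} and \eqref{eq:h_bounds}, we obtain
\[
\sum_j\tau_j'\big(1-\sqrt{r_j'}\big)^2\le\chi^2+\frac83\sum_j\tau_j\big[(1-\sqrt{r_j})^2+16\chi^2\big]
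\le\chi^2+\frac83(1+16M)\chi^2\le47M\chi^2 .
\]
Therefore $\Phi(\gam')\le(13/4)^2\cdot47M\chi^2\le23^2M\chi^2$.

\subsection{Proof of Theorem~\ref{th:rate}}\label{app:rate}

Write $\omega_k=\alpha\eta^k\le1$. By \eqref{eq:run}, all iterates lie in $\cK_0$ and
\begin{equation}\label{eq:telescope}
\sum_k\omega_k\chi_k^2\le\ell(\gam^0)-\inf\ell\le\Delta .
\end{equation}
This gives the first term in \eqref{eq:count}.

Now fix $0<x\le1/4$ and consider the indices $k$ with $x/2<\chi_k\le x$. The intervals
\[
\big(\ell(\gam^k)-\omega_k\chi_k^2/N,\ \ell(\gam^k)\big]
\]
are pairwise disjoint by \eqref{eq:run}. They lie in $\cV_{23\sqrt Mx}$ by Lemma~\ref{lem:interval}. Lemma~\ref{lem:sard} therefore yields
\[
\sum_{k:\ x/2<\chi_k\le x}\omega_k\le\frac{4N}{x^2}\Leb\big(\cV_{23\sqrt Mx}\big)\le\frac{92}{200}\cdot\frac{B(\Delta+2)}{x}.
\]
Sum this over those $x\in\{1/4,1/8,\ldots\}$ that exceed $\varepsilon$. Their reciprocals add up to less than $2/\varepsilon$. So the indices with $\varepsilon<\chi_k\le1/4$ contribute at most $0.92\,B(\Delta+2)/\varepsilon$ to the left side of \eqref{eq:count}. The remaining indices have $\chi_k>\max\{\varepsilon,1/4\}$, hence $\chi_k^2>\varepsilon/4$. By \eqref{eq:telescope}, they contribute at most $4\Delta/\varepsilon\le0.08\,B(\Delta+2)/\varepsilon$. This proves \eqref{eq:count}.

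To obtain \eqref{eq:rate}, apply \eqref{eq:count} to every $\varepsilon<\min_{k<T}\chi_k$ and use $\underline d\,\|\p^k\|\le\chi_k$.

\subsection{Proof of Theorem~\ref{th:conv}}\label{app:conv}

Let $\ell_*=\lim_k\ell(\gam^k)$ and $g_k=\ell(\gam^k)-\ell_*$. If some $g_k$ is zero, then $\chi_k=0$ by \eqref{eq:run}, and the run stays at a KKT point from then on. So assume $g_k>0$ for all $k$.

The function $F(\mathbf x)=\ell(x_1^2,\ldots,x_N^2)$ is real analytic on $\R^N$ and has compact sublevel sets. The {\L}ojasiewicz inequality \cite{loj,absil} states that near each point $\mathbf x^*$ one has $|F-F(\mathbf x^*)|^\vartheta\le C\|\nabla F\|$ for some $\vartheta\in(0,1)$ and $C>0$. By compactness, one pair $(\vartheta,C)$ works on a neighborhood of $\{F=\ell_*\}$. This neighborhood contains $\mathbf x^k=(\sqrt{\gamma_n^k})_n$ for all large $k$.

Since $d_n$ and $r_n$ are bounded on $\cK_0$, \eqref{eq:h_bounds} gives
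\[
\|\nabla F(\mathbf x^k)\|^2=4\sum_nd_n^k\tau_n^k(1-r_n^k)^2\le C'\chi_k^2 .
\]
Thus $g_k^\vartheta\le C''\chi_k$ for large $k$. Concavity of $g\mapsto g^{1-\vartheta}$ and \eqref{eq:run} now imply
\[
g_k^{1-\vartheta}-g_{k+1}^{1-\vartheta}\ge(1-\vartheta)g_k^{-\vartheta}\alpha\eta^k\chi_k^2\ge\frac{(1-\vartheta)\alpha}{C''}\,\eta^k\chi_k .
\]
Summing gives $\sum_k\eta^k\chi_k<\infty$. By Lemma~\ref{lem:measure}, $\|\vv^k\|\le(2+\max_{\cK_0}\chi)\chi_k/\underline d$. Hence the run has finite length and converges.

If $\sum_k\eta^k=\infty$, then $\liminf_k\chi_k=0$, and $\chi$ vanishes at the limit by continuity. If $\inf_k\eta^k>0$, then $T\min_{k<T}\chi_k\le2\sum_{k\ge\lfloor T/2\rfloor}\chi_k\to0$.

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

In this proof, $c$ and $C$ are positive absolute constants that may change from line to line, and $\mathcal O_*(x)$ denotes a quantity bounded in modulus by $CJ^Cx$. We use two parameters,
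\[
\kappa=J^{-C_1},\qquad 0<\delta\le\kappa^5,
\]
where $C_1$ is a sufficiently large absolute constant. The constants $c$ and $C$ do not depend on $C_1$. Since $J\ge2$, any term $\mathcal O_*(\kappa^{1/4})$ can thus be made smaller than a prescribed absolute constant.

\emph{Step 1: One block.} Let $\zeta=\mathrm e^{2\pi\im/5}$ and $\mathbf f_l=(1,\zeta^l,\zeta^{2l})^\top$ for $l=0,\ldots,4$. The formula
\[
\mathbf T=\tfrac12\I+\sum_{l=0}^4\gamma_l\mathbf f_l\mathbf f_l^\hop
\]
defines an affine bijection from $\R^5$ onto the $3\times3$ Hermitian Toeplitz matrices. If $\mathbf T$ has first column $(t_0,t_1,t_2)^\top$, Fourier inversion gives
\begin{equation}\label{eq:dft}
5\gamma_l=t_0-\tfrac12+2\re(t_1\zeta^{-l})+2\re(t_2\zeta^{-2l}).
\end{equation}

We parametrize $\mathbf T$ through the Gohberg--Semencul form of its inverse. For small $\bxi\in\R^4$, put $\nu=\frac12+\xi_1$, $w=\frac13+\xi_2$, $z=\xi_3+\im\xi_4$ and $v=1-w^2$. Define
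\[
\Om(\bxi)=\nu\begin{pmatrix}1&\bar z&w\\ z&v+|z|^2&\bar z\\ w&z&1\end{pmatrix},\qquad
\mathbf U_\theta=\diag(1,\mathrm e^{\im\theta},\mathrm e^{2\im\theta}),\qquad
\mathbf T(\theta,\bxi)=\mathbf U_\theta\Om(\bxi)^{-1}\mathbf U_\theta^\hop .
\]
The matrix $\Om$ is Hermitian and persymmetric, and its three diagonal cofactors all equal $\nu^2v$. So $\mathbf T(\theta,\bxi)$ is Hermitian Toeplitz. The first column of its inverse is $\nu(1,\mathrm e^{\im\theta}z,\mathrm e^{2\im\theta}w)^\top$, from which $(\theta,\bxi)$ is recovered locally and smoothly. Hence $(\theta,\bxi)\mapsto(\gamma_l)_l$ is a local diffeomorphism for $\|\bxi\|\le c$. By periodicity in $\theta$, its Jacobian and the inverse Jacobian have norm at most $C$.

At $\bxi=\mathbf 0$, the first column of $\mathbf T$ is $(\frac94,0,-\frac34\mathrm e^{2\im\theta})^\top$, and \eqref{eq:dft} gives $\gamma_l\in[\frac1{20},\frac{13}{20}]$. So $c\le\gamma_l\le C$ for all $\theta$ and all small $\bxi$.

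Let $\SCM_*=\diag(1,\frac92,1)$. Since $|\Om|=\nu^3(v^2-|z-w\bar z|^2)$, the block objective $\varphi(\bxi)=\tr(\Om\SCM_*)-\log|\Om|$ equals
\[
(2\nu-\log\nu)+\big(\tfrac92\nu v-2\log(\nu v)\big)+\tfrac92\nu|z|^2-\log\Big(1-\frac{|z-w\bar z|^2}{v^2}\Big).
\]
The first two terms have nondegenerate minima at $\nu=\frac12$ and $\nu v=\frac49$, which are the values at $\bxi=\mathbf 0$. The map $(\nu,w)\mapsto(\nu,\nu v)$ is nonsingular there. Consequently,
\begin{equation}\label{eq:block}
\varphi(\bxi)=\varphi(\mathbf 0)+H(\bxi)+\mathcal O(\|\bxi\|^3),\qquad
H(\bxi)=H_0(\xi_1,\xi_2)+\tfrac{45}{16}\xi_3^2+\tfrac92\xi_4^2,
\end{equation}
where $H_0$ is a fixed positive definite quadratic form.

\emph{Step 2: The instance.} Index $\mathbb C^{3J}$ by pairs $(j,i)$ with $1\le j\le J$ and $1\le i\le3$. Let $\A$ consist of the five atoms $\mathbf f_l$ placed in each of the $J$ blocks. Let $\mathbf E$, $\mathbf F$ and $\mathbf G$ be the symmetric matrices with ones at the following positions and their transposes, and zeros elsewhere:
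\[
\mathbf E:\ ((j,1),(j+1,1)),\qquad \mathbf F:\ ((j,3),(j+1,2)),\qquad \mathbf G:\ ((1,3),(1,1)),
\]
where $1\le j<J$. All three have norm at most two. Put
\[
\Sig_0=\tfrac12\I+\kappa\mathbf E,\qquad
\Sig=\Sig_0+\A\diag(\gam)\A^\hop,\qquad
\SCM=\I_J\otimes\SCM_*+\kappa\mathbf F+\delta\mathbf G .
\]
Both $\Sig_0$ and $\SCM$ have their eigenvalues in $[c,C]$.

In Step~4 we choose a start $\gam^0$ with entries in $[c,C]$. The substitution
\begin{equation}\label{eq:whiten}
\av_n\mapsto\sqrt{\gamma_n^0}\,\Sig_0^{-1/2}\av_n,\qquad
\SCM\mapsto\Sig_0^{-1/2}\SCM\Sig_0^{-1/2},\qquad
\gamma_n\mapsto\gamma_n/\gamma_n^0
\end{equation}
turns this model into an instance of \eqref{eq:problem} with $\sigma^2=1$, start $\mathbf 1$ and $\Delta\le CJ$. It shifts $\ell$ by a constant, preserves $r_n$, $\tau_n$ and $\chi$, maps runs to runs, and changes $\|\p\|$ by a factor in $[c,C]$. We may therefore work with the noise covariance $\Sig_0$, and Lemmas~\ref{lem:measure} and~\ref{lem:descent} remain valid.

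Use the coordinates $(\theta_j,\bxi_j)$ of Step~1 in block $j$, and collect them as $(\bth,\bxi)$. The matrices $\mathbf E$ and $\I_J\otimes\SCM_*$ commute with $\mathbf U=\diag(\mathbf U_{\theta_1},\ldots,\mathbf U_{\theta_J})$. Hence $\Sig^{-1}=\mathbf U\mathbf R\mathbf U^\hop$, where
\[
\mathbf R=(\mathbf W^{-1}+\kappa\mathbf E)^{-1},\qquad \mathbf W=\diag(\Om(\bxi_1),\ldots,\Om(\bxi_J)).
\]
With $\psi_j=2\theta_j-\theta_{j+1}$, we obtain $\ell=\ell_0+\delta\ell_1$, where
\begin{align}
\ell_0&=\Lambda(\bxi)+2\kappa\sum_{j<J}\re\big(\mathrm e^{\im\psi_j}[\mathbf R]_{(j,3),(j+1,2)}\big),\qquad
\Lambda(\bxi)=\tr\big(\mathbf R(\I_J\otimes\SCM_*)\big)-\log|\mathbf R|,\label{eq:l0}\\
\ell_1&=2\re\big(\mathrm e^{2\im\theta_1}[\mathbf R]_{(1,3),(1,1)}\big).\label{eq:l1}
\end{align}
In particular, $\ell_0$ depends on $\bth$ only through $\psi_1,\ldots,\psi_{J-1}$. This property is exact, so the valley constructed next is flat regardless of the Taylor remainders.

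\emph{Step 3: The valley.} All matrices being inverted have eigenvalues in $[c,C]$. So the derivatives of $\mathbf R$ and $\Lambda$ in $(\kappa,\bxi)$ of order at most four are $\mathcal O_*(1)$.

At $\kappa=0$ we have $\Lambda=\sum_j\varphi(\bxi_j)$. Also $\partial\Lambda/\partial\kappa=0$ there, because $\mathbf E$ has zero diagonal blocks. For every $\kappa$, the function $\Lambda$ is unchanged by $z_j\mapsto-z_j$, since this is conjugation by $\mathbf U_\pi$ in block $j$. Taylor's formula and \eqref{eq:block} now give
\[
\Lambda(\bxi)=\Lambda(\mathbf 0)+\sum_j\big[H(\bxi_j)+\kappa^2L_j(\xi_{j1},\xi_{j2})\big]+\mathcal O_*\big(\|\bxi\|^3+\kappa^2\|\bxi\|^2\big).
\]
Here the $L_j$ are linear forms with coefficients $\mathcal O_*(1)$ that do not depend on $\bth$.

Next consider $[\mathbf R]_{(j,3),(j+1,2)}$. At $\bxi=\mathbf 0$ it vanishes for every $\kappa$, because row $(j+1,2)$ of $\mathbf R^{-1}$ then has no off-diagonal entries. Moreover, $\mathbf R=\mathbf W-\kappa\mathbf W\mathbf E\mathbf W+\mathcal O_*(\kappa^2)$, and the corresponding entry of $\mathbf W\mathbf E\mathbf W$ is $\nu_jw_j\nu_{j+1}\bar z_{j+1}$. Therefore
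\[
[\mathbf R]_{(j,3),(j+1,2)}=-\frac{\kappa}{12}\,\bar z_{j+1}+\mathcal O_*\big(\kappa\|\bxi\|^2+\kappa^2\|\bxi\|\big).
\]
Substituting both expansions into \eqref{eq:l0} gives, for $\|\bxi\|\le\kappa^{3/2}$,
\[
\ell_0=\Lambda(\mathbf 0)+\sum_j\big[H(\bxi_j)+\kappa^2L_j(\xi_{j1},\xi_{j2})\big]
-\frac{\kappa^2}{6}\sum_{j<J}\big(\xi_{j+1,3}\cos\psi_j+\xi_{j+1,4}\sin\psi_j\big)+\mathcal O_*(\kappa^{9/2}).
\]
Now complete the squares. The variables $\xi_{j1},\xi_{j2}$ contribute a constant independent of $\bth$. The variables $\xi_{j+1,3},\xi_{j+1,4}$ contribute
\[
-\kappa^4\Big(\frac{\cos^2\psi_j}{405}+\frac{\sin^2\psi_j}{648}\Big)=-\frac{\kappa^4}{405}+\frac{\kappa^4\sin^2\psi_j}{1080}.
\]
Thus there are a constant $\lambda_0$ and a vector $\bxi^*=\bxi^*(\bth)$ of norm $\mathcal O_*(\kappa^2)$ such that
\begin{equation}\label{eq:valley}
\ell_0=\lambda_0+\sum_jH(\bxi_j-\bxi_j^*)+\frac{\kappa^4}{1080}\sum_{j<J}\sin^2\psi_j+\mathcal O_*(\kappa^{9/2}).
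\end{equation}

For $b\in\{\frac12,1\}$, let
\[
\cD_b=\{(\bth,\bxi):\ \|\bxi\|\le b\kappa^{3/2},\ |\psi_j|\le b\pi/16\text{ for all }j<J\}.
\]
The minimum $\lambda$ of $\ell_0$ over $\cD_1$ is attained, since $(\psi_1,\ldots,\psi_{J-1},\bxi)$ ranges over a compact set. Evaluating \eqref{eq:valley} at $\psi_j=0$ and $\bxi=\bxi^*$ gives $\lambda\le\lambda_0+\mathcal O_*(\kappa^{9/2})$. At a point of $\cD_1\setminus\cD_{1/2}$, either $\|\bxi-\bxi^*\|\ge\kappa^{3/2}/4$ or $\sin^2\psi_j\ge\sin^2(\pi/32)$ for some $j$. Hence, for large $C_1$,
\begin{equation}\label{eq:barrier}
\ell_0\ge\lambda+c\kappa^4>\lambda+\delta\qquad\text{on }\cD_1\setminus\cD_{1/2}.
\end{equation}

\emph{Step 4: The run stays in the valley.} Let $\gam^0$ correspond to a minimizer of $\ell_0$ over $\cD_1$ with $\theta_1=\pi/4$. Such a minimizer exists because $\theta_1$ can be chosen freely once the $\psi_j$ are fixed. On $\cD_1$ we have $[\mathbf R]_{(1,3),(1,1)}=\frac16+\mathcal O_*(\kappa)$, so \eqref{eq:l1} gives
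\begin{equation}\label{eq:tilt}
|\ell_1|\le\tfrac12,\qquad \frac{\partial\ell_1}{\partial\theta_1}=-\tfrac23\sin2\theta_1+\mathcal O_*(\kappa).
\end{equation}
Together with \eqref{eq:barrier}, this implies
\begin{equation}\label{eq:trap}
\ell\ge\ell(\gam^0)-\delta\ \text{ on }\cD_1,\qquad
\ell>\ell(\gam^0)\ \text{ on }\cD_1\setminus\cD_{1/2}.
\end{equation}

On $\cD_1$ we have $d_n,\tau_n\in[c,C]$ and $r_n\le C$. By \eqref{eq:directions} and \eqref{eq:h_bounds}, each of $|p_n|$, $|q_n|$, $\sqrt{h_n(s_n)}$ and $|\nabla_n\ell|$ then lies between $c|r_n-1|$ and $C|r_n-1|$. So $\|\p\|$, $\|\q\|$, $\chi$ and $\|\nabla\ell\|$ agree up to absolute factors, and all are at most $C\sqrt N$.

Call a segment in $\gam$-space \emph{short} if its length is at most $c_1\kappa^{3/2}$. By Step~1, the absolute constant $c_1>0$ can be chosen so that the following holds. Every short segment starting at a point with coordinates in $\cD_{1/2}$ lifts to a coordinate path in $\cD_1$, and the lift is at most $C$ times as long as the segment.

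We show by induction that all steps are short and that the successive lifts $(\bth^k,\bxi^k)$ of the iterates lie in $\cD_{1/2}$. The start lies there by \eqref{eq:barrier}. Suppose that $(\bth^k,\bxi^k)\in\cD_{1/2}$. The trial step $\eta\p^k$ with $\eta=c\kappa^{3/2}/N\le1/N$ is short. By Lemma~\ref{lem:descent}, \eqref{eq:trap} and $\ell(\gam^k)\le\ell(\gam^0)$,
\[
\eta\chi_k^2\le\ell(\gam^k)-\ell(\gam^k+\eta\p^k)\le\delta\le\kappa^5 .
\]
So $\chi_k\le C\sqrt N\kappa^{7/4}$. The actual step has length at most $C\eta^k\chi_k\le C\sqrt N\kappa^{7/4}$, and is therefore short for large $C_1$. Its lift ends in $\cD_1$. Since $\ell(\gam^{k+1})\le\ell(\gam^0)$, it ends in $\cD_{1/2}$ by \eqref{eq:trap}. This completes the induction. With \eqref{eq:run} and \eqref{eq:trap}, it follows that
\begin{equation}\label{eq:budget}
|\theta_J^{k+1}-\theta_J^k|\le C\eta^k\chi_k,\qquad \sum_k\eta^k\chi_k^2\le\delta/\alpha .
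\end{equation}

\emph{Step 5: The residual in the valley.} Consider the coordinate direction $\dot\theta_j=2^{j-1}$, $\dot{\bxi}=\mathbf 0$. It leaves every $\psi_j$ unchanged, so the derivative of $\ell$ along it is exactly $\delta\,\partial\ell_1/\partial\theta_1$. The corresponding vector in $\gam$-space has norm at most $C2^J$. If $|\theta_1-\pi/4|\le\pi/8$, then \eqref{eq:tilt} gives $|\partial\ell_1/\partial\theta_1|\ge1/3$, and hence $\|\nabla\ell\|\ge c\delta2^{-J}$. So there is an absolute constant $c_2>0$ such that, also after the substitution \eqref{eq:whiten},
\begin{equation}\label{eq:large_residual}
|\theta_1^k-\pi/4|\le\pi/8\quad\Longrightarrow\quad\min\{\chi_k,\|\p^k\|\}\ge c_2\delta2^{-J}.
\end{equation}
Choose $\delta=2^{J+1}\varepsilon/c_2$. For $C_0$ large, the assumption on $\varepsilon$ ensures $\delta\le\kappa^5$.

\emph{Step 6: The number of iterations.} Suppose that $\min\{\chi_T,\|\p^T\|\}\le\varepsilon$. Then $|\theta_1^T-\theta_1^0|>\pi/8$ by \eqref{eq:large_residual}. The definition of $\psi_j$ gives
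\[
\theta_J=2^{J-1}\theta_1-\sum_{j<J}2^{J-1-j}\psi_j .
\]
Both endpoints lie in $\cD_{1/2}$, so $|\psi_j^T-\psi_j^0|\le\pi/16$ for all $j$. Therefore $|\theta_J^T-\theta_J^0|\ge2^{J-1}(\pi/8-\pi/16)$. By \eqref{eq:budget} and the Cauchy--Schwarz inequality,
\[
c\,4^J\le\Big(\sum_{k<T}\eta^k\chi_k\Big)^2\le\frac\delta\alpha\sum_{k<T}\eta^k .
\]
Inserting $\delta=2^{J+1}\varepsilon/c_2$ and using $\eta^k\le1$ proves \eqref{eq:lower}.

\end{document}
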